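# Tight Bounds on Formula Size for Three-valued Monitoring over Out-of-order Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basin, Klaedtke, and Zălinescu monitor streams with delayed, reordered, and lost messages by evaluating the specification in a three-valued logic. Their monitors may stay silent although the messages received already imply a violation. We determine the cost of removing this weakness by monitoring a different formula, in the propositional setting where each message describes its time point fully. We exhibit LTL safety specifications with past operators, of length $O(n)$, that need no change when messages arrive in order. With knowledge gaps, every MTL formula that soundly reports all their violations has length $2^{2^{\Omega(n)}}$ and $2^{\Omega(n)}$ distinct subformulas. Both bounds are tight: every LTL specification of length $n$ has an equivalent MTL formula with $2^{O(n)}$ distinct subformulas that reports each violation as soon as it is implied.

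## 1 Introduction

A monitor that receives messages over unreliable channels knows only parts of the system's behavior. Basin, Klaedtke, and Zălinescu [3] represent this knowledge by *observations*, which are finite words with explicit gaps. They evaluate temporal formulas on observations in Kleene's three-valued logic. The evaluation is compositional, so it can be updated incrementally whatever the order of the messages.

Compositionality loses information. A formula can evaluate to "unknown" although every way of filling the gaps violates it. Basin et al. therefore distinguish the *observational completeness* of their algorithms from *completeness*, which demands a verdict whenever one is implied. Completeness is unattainable for their full logic. For LTL over ordered streams, it is obtained by translating the specification into an automaton of doubly exponential size [4]. Basin et al. note that this translation has no obvious extension to out-of-order delivery [3, Section 3.4].

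Equivalent formulas can behave differently in the three-valued semantics. One might thus hope to keep the monitoring algorithm and obtain completeness from a better formula. In this paper, we determine how large such a formula must be. We work in the propositional setting and assume that a message gives the values of all propositions at its time point. Delays, reorderings, and losses are unrestricted.

Our main contribution is a lower bound. We give LTL specifications of length $O(n)$ that already report all their violations on ordered streams. Any formula that does so in the presence of gaps has doubly exponential length and exponential nesting depth, even if it uses past operators and metric constraints. The bound concerns more than promptness. On a family of streams in which one component is unreachable, a substantially shorter formula *never* reports the violation for almost all members of the family.

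Our second contribution is a construction that matches both bounds. It shows that sharing subformulas saves exactly one exponential. This matters for the algorithms in [3], which work on syntax trees and create state for every occurrence of a nonatomic subformula.

Section 2 recalls the setting and Section 3 states the result. Sections 4 and 5 prove the lower and upper bounds. Section 6 discusses related work and Section 7 concludes.

## 2 Preliminaries

This section recalls what we need from [3].

**Formulas.** MTL formulas over a finite set $P$ of propositions are given by

$$\varphi ::= \mathsf t \mid p \mid \neg\varphi \mid \varphi\vee\varphi \mid \mathsf X_I\varphi \mid \mathsf Y_I\varphi \mid \varphi\,\mathsf U_I\,\varphi \mid \varphi\,\mathsf S_I\,\varphi ,$$

where $I\subseteq\mathbb Q_{\ge0}$ is an interval. The temporal connectives are next, previous, until, and since. They have their usual pointwise Boolean semantics on infinite timed words with strictly increasing, unbounded timestamps. Until and since are nonstrict, and $\mathsf Y_I\varphi$ is false at the first position. We use the standard abbreviations, including $\mathsf G_I$ (always) and $\mathsf H_I$ (historically), and omit the interval $[0,\infty)$. An *LTL formula* has no other intervals. In particular, it may contain past operators.

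The *length* $|\varphi|$ is the number of nodes in the syntax tree. The *shared size* is the number of distinct subformulas. The *depth* is the largest number of $\mathsf U$ and $\mathsf S$ nodes on a branch.

**Observations.** An observation is a finite sequence of positions $0,1,\dots$ with intervals $I_0<I_1<\cdots$. A position with a singleton interval is a *time point* and carries a partial assignment to $P$. Every other position is a *gap* and carries no information. Gaps are not adjacent, and the last position is a gap. A gap comprises all times between its neighboring time points, or all times before the first or after the last one. An observation is *fully labeled* if every time point carries a total assignment, that is, a letter in $2^P$.

A *completion* of an observation is a timed word that contains all its time points, agrees with their assignments, and has its other timestamps in gaps. (That time points are retained is implicit in [3] and used in the proofs there.) A bounded gap can be filled with any finite sequence of letters, and the last gap with any infinite one.

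**Three-valued semantics.** Fix an observation. The value $[\varphi]_i\in\{\mathsf t,\mathsf f,\bot\}$ of $\varphi$ at position $i$ is defined as follows. Unassigned propositions have the value $\bot$. Boolean connectives are interpreted in strong Kleene logic.

Let $\mathrm{tp}(i)$ be $\mathsf t$ at time points and $\bot$ at gaps. For $i\le k$, let $I_k-I_i$ be the set of nonnegative differences $\tau-\tau'$ with $\tau\in I_k$ and $\tau'\in I_i$. Let $\mathrm{mc}_I(k,i)$ be $\mathsf t$ if this set is contained in $I$, $\mathsf f$ if it is disjoint from $I$, and $\bot$ otherwise. Then

$$[\alpha\,\mathsf U_I\,\beta]_i=\bigvee_{k\ge i}\Big(\mathrm{tp}(k)\wedge \mathrm{mc}_I(k,i)\wedge[\beta]_k\wedge\bigwedge_{i\le m<k}\big(\mathrm{tp}(m)\to[\alpha]_m\big)\Big).$$

The value $[\mathsf X_I\alpha]_i$ is the disjunction of the terms

$$\begin{aligned}
&\mathrm{mc}_I(i,i)\wedge[\alpha]_i\wedge\neg \mathrm{tp}(i),\\
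&\mathrm{mc}_I(i+1,i)\wedge[\alpha]_{i+1}\wedge \mathrm{tp}(i)\wedge \mathrm{tp}(i+1),\\
&\mathrm{mc}_I(i+2,i)\wedge[\alpha]_{i+2}\wedge\neg \mathrm{tp}(i+1).
\end{aligned}$$

Terms with nonexistent positions are omitted, as is the first term when $I=\{0\}$. The clauses for $\mathsf S_I$ and $\mathsf Y_I$ are the mirror images.

We use two results from [3, Section 3.3].

* *Conservativity.* A Boolean value at a time point is the formula's value there in every completion.
* *Monotonicity.* A Boolean value at a time point persists when the observation is refined, for example by adding a time point inside a gap.

An observationally sound and complete monitor outputs exactly the Boolean values that the monitored formula takes at time points, as soon as it takes them.

## 3 Detectors

A time point of an observation is a *violation* of $\varphi$ if $\varphi$ is false there in every completion. A formula *reports* a time point if its value there is $\mathsf f$.

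**Definition 3.1.** An MTL formula $\psi$ is a *detector* for $\varphi$ if

1. $\varphi$ implies $\psi$ at every position of every timed word, and
2. $\psi$ reports every violation of $\varphi$ in every fully labeled observation.

By conservativity, a formula that satisfies the first condition reports only violations of $\varphi$.

**Example 3.2.** Suppose that $p$ is true at time 1 and false at time 2, with a gap in between. The first time point is a violation of $\mathsf G(p\to\mathsf Xp)$. This formula has the value $\bot$ there, since it is unknown where $p$ becomes false. The equivalent formula $\mathsf G(p\to\mathsf Gp)$ reports the violation. ◁

**Theorem 3.3.**

(a) *There are LTL formulas $\varphi_n$ of length $O(n)$ such that every detector for $\varphi_n$ has depth at least $2^{n-1}$ and length at least $(4/3)^{2^{n-4}}/\sqrt2$.*

(b) *Every LTL formula of length $n$ has an equivalent detector of shared size $2^{O(n)}$ and length $2^{2^{O(n)}}$.*

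Part (a) follows from Lemma 4.1 and Theorem 4.2. Part (b) follows from Theorem 5.1, since length is at most exponential in shared size.

## 4 The Lower Bound

We first define the specifications and the streams. We then prove the bound from a lemma about paths in the syntax tree, which we establish last.

### 4.1 Specifications and Streams

Consider a service that runs on one of two hosts. Each migration increases an $n$-bit epoch number. The specification says that no failure event names the service's current epoch and host.

Let $n\ge1$, $N=2^n$, and $h=N/2$. We use the propositions $\mathit{mv}$, $\mathit{fail}$, and $p_0,\dots,p_n$. The proposition $p_0$ encodes a host, and $p_n\cdots p_1$ encodes an epoch in binary. The formula

$$\hat p_i:=\mathsf Y\big(\neg \mathit{mv}\ \mathsf S\ (\mathit{mv}\wedge p_i)\big)$$

recalls the value of $p_i$ at the latest earlier migration. Put $L_0:=\mathsf f$ and $L_i:=(p_i\wedge\neg\hat p_i)\vee((p_i\vee\neg\hat p_i)\wedge L_{i-1})$. Thus $L_n$ says that the event's epoch exceeds the current one. Define

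$$\varphi_n:=\mathsf G\Big((\mathit{mv}\to L_n)\wedge\big(\mathit{fail}\to\textstyle\bigvee_{i=0}^n\neg(p_i\leftrightarrow\hat p_i)\big)\Big).$$

This formula has length $O(n)$. It reports all its violations in fully labeled observations whose only gap is the last one. Indeed, its body is a past formula, which then has a Boolean value at every time point. Moreover, the body is true at every appended empty letter.

Let $e$ be the empty letter. For $0\le\ell<N$, let $a_\ell$ and $b_\ell$ be the failure events with epoch $\ell$ for the two hosts, with $\mathit{mv}$ false. Let $\Lambda$ be the set of these $2N+1$ letters, and let $\Omega=\prod_{\ell<N}\{a_\ell,b_\ell\}$. For $z\in\Omega$, let $\bar z_\ell$ be the other letter of epoch $\ell$. Given $r\ge0$, define

$$w_z:=e\ \bar z_0z_0\ \bar z_1z_1\cdots\bar z_{N-1}z_{N-1}\ e^r .$$

Given $M\ge1$ and $x\in\Omega$, define

$$v_x:=B_0B_1\cdots B_{N-1}.$$

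Here the *block* $B_\ell$ consists of $3M$ copies of a word that starts with $e$ and lists $\Lambda\setminus\{x_\ell\}$. We call these copies the *periods* of $B_\ell$.

Given a rational $D>0$, we regard such a word as an observation. Its letters have the timestamps $D,2D,\dots$, and *all* gaps are open. The even positions are gaps and the odd positions are time points. In the deployment of [3, Section 7], a gap is closed only after every component has accounted for it. Observations of this shape therefore arise when the component that performs the migrations is unreachable.

**Lemma 4.1.** *Position 1 is a violation of $\varphi_n$ in every $w_z$ and in no $v_x$.*

*Proof.* Suppose that a completion of $w_z$ satisfies $\varphi_n$ at this time point. From there on, every migration increases the epoch. We show by induction that the current epoch at the letter $z_\ell$ exceeds $\ell$. It is at least $\ell$ at $\bar z_\ell$. If it were $\ell$ at $z_\ell$, there would be no migration between these two letters, and one of them would name the current epoch and host. For $\ell=N-1$ we obtain a contradiction.

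For $v_x$, insert directly before each block $B_\ell$ a migration to the epoch and host of $x_\ell$, and append $e^\omega$. This completion satisfies $\varphi_n$ at the first letter of $B_0$. ∎

### 4.2 The Bound

**Theorem 4.2.** *Let $\psi$ be an MTL formula of length $s$ that is implied by $\varphi_n$. Let $D>0$ exceed every finite interval bound in $\psi$. Let $Z$ be the set of $z\in\Omega$ such that $\psi$ reports position 1 of $w_z$ for some $r$. Then*

$$|Z|/|\Omega|\le 2s^2\,(3/4)^{2^{n-3}} .$$

*Moreover, if $Z\ne\emptyset$, then $\psi$ has depth at least $2^{n-1}$.*

By monotonicity, a single $r$ works for all $z\in Z$. Fix it, and choose $M$ larger than $3s$ and than the number of letters in $w_z$. Each third of $B_\ell$ then contains, as a subsequence, every subsequence of $w_z$ that avoids $x_\ell$.

Give each node of the syntax tree of $\psi$ a *polarity*. The root has polarity $\mathsf f$. A child has its parent's polarity, except that negation exchanges $\mathsf t$ and $\mathsf f$. A node *holds* at a position if its value there is its polarity, and it *fails* otherwise.

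A *discrepancy* of a node for $(z,x)$ is a pair $(i,j)$ of positions such that

* the node holds at $i$ in $w_z$ and fails at $j$ in $v_x$, and
* $i$ is a gap, or $i$ and $j$ are time points with the same letter.

Let $\mu$ be the gap of $v_x$ between $B_{h-1}$ and $B_h$. The discrepancy is *left* if $j\le\mu$ and the letters before $i$ form a subsequence of the letters before $j$. It is *right* if $j\ge\mu$ and the letters after $i$ form a subsequence of the letters after $j$.

A *long until* is a node $\theta=\alpha\,\mathsf U_I\,\beta$ with unbounded $I$. Its *target* is $\beta$ if its polarity is $\mathsf t$, and $\alpha$ otherwise. We need two properties of such nodes.

* The node $\theta$ *reaches* position $i$ of $w_z$ if its target holds at some time point $\ge i$, or if its polarity is $\mathsf f$ and $\beta$ holds at the last gap.
* The node $\theta$ is *blocked* on an interval $J$ of positions of $v_x$ if its target fails at all time points in $J$ and, in case of polarity $\mathsf f$, $\beta$ fails at some position after $J$. It is *blocked in $B_\ell$* if it is blocked on a period in the middle third of $B_\ell$.

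Here a period is identified with the positions from its first to its last letter. Note that reaching depends only on $w_z$, and being blocked only on $v_x$.

**Lemma 4.3.** *Let $\ell\ge h$. If a long until is blocked in the block $B_\ell$ of $v_x$ and reaches a position after the letter $x_\ell$ in $w_z$, then one of its children has a right discrepancy for $(z,x)$.*

*Proof.* Let $J$ be the period on which the node is blocked. Suppose that the target holds at a time point $i$ after $x_\ell$. The letter $x_\ell$ occurs only once in $w_z$. Hence the letter at $i$ occurs at some $j\in J$, where the target fails. The letters after $i$ embed into the last third of $B_\ell$, so $(i,j)$ is a right discrepancy.

Otherwise, $\beta$ holds at the last gap of $w_z$ and fails at a position after $J$. These two positions form a right discrepancy. ∎

The next lemma is proved in Section 4.3. There we also show that the semantics on our observations is symmetric under time reversal. Both lemmas therefore have mirror images, which concern since nodes and the indexes $\ell<h$.

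**Lemma 4.4.** *Suppose that the node $\chi$ has a left discrepancy for $(z,x)$. Then some downward path from $\chi$ contains, for every $\ell\ge h$, a long until $\theta_\ell$ with the following properties.*

(i) *$\theta_\ell$ is blocked in the block $B_\ell$ of $v_x$.*

(ii) *$\theta_\ell$, and every long until below it on the path, reaches the gap directly before $x_\ell$ in $w_z$.*

*Proof of Theorem 4.2.* Let $(z,x)\in Z\times\Omega$. By Lemma 4.1 and conservativity, $(1,1)$ is a left discrepancy of the root. Choose a node $\chi$ that has a left or right discrepancy for $(z,x)$, while none of its proper descendants has one. Choose a side on which it has one, and apply Lemma 4.4 or its mirror image. The *color* of $(z,x)$ consists of the side and the two end nodes of the resulting path. There are at most $2s^2$ colors, and a color determines the path because the syntax is a tree. By symmetry, we only discuss the left side.

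We first bound the depth. If $\theta_\ell=\theta_{\ell'}$ for some $\ell<\ell'$, then this node is blocked in $B_\ell$ and reaches a position after $x_\ell$. Lemma 4.3 then contradicts the choice of $\chi$. So the path contains $h$ distinct until nodes.

Now suppose that $(z,x)$, $(z,x')$, $(z',x)$, and $(z',x')$ have the same color. We claim that

$$\text{no }\ell\ge h\text{ satisfies both }z_\ell\ne z'_\ell\text{ and }x_\ell\ne x'_\ell. \tag{1}$$

Assume that $\ell$ does. After possibly exchanging $x$ and $x'$, we have $x_\ell=z_\ell$ and $x'_\ell=z'_\ell$. Let $\theta$ and $\theta'$ be the nodes that Lemma 4.4 provides at index $\ell$ for $(z,x)$ and $(z',x')$. They lie on one path. Exchanging the two pairs if necessary, we may assume that $\theta'$ equals $\theta$ or lies below it.

By (ii) for $(z,x)$, the node $\theta'$ reaches the gap directly before $z_\ell$ in $w_z$. This gap comes after $\bar z_\ell=x'_\ell$. By (i) for $(z',x')$, the node $\theta'$ is blocked in the block $B_\ell$ of $v_{x'}$. By Lemma 4.3, a child of $\theta'$ has a right discrepancy for $(z,x')$. This child is a proper descendant of $\chi$, which contradicts the choice of $\chi$ for $(z,x')$. This proves (1).

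Let $E$ be a color class, of density $\delta$ in $\Omega\times\Omega$. Choose $z,z',x,x'\in\Omega$ uniformly and independently. By two applications of the Cauchy–Schwarz inequality, the probability that all four pairs lie in $E$ is

$$\mathbb E_{z,z'}\Big[\big(\mathbb E_x\,1_E(z,x)1_E(z',x)\big)^2\Big]\ \ge\ \Big(\mathbb E_x\big[(\mathbb E_z\,1_E(z,x))^2\big]\Big)^2\ \ge\ \delta^4 .$$

Condition (1) has probability $(3/4)^h$. Hence $\delta\le(3/4)^{h/4}$, and summing over the colors gives the bound. ∎

### 4.3 Following a Discrepancy

It remains to prove Lemma 4.4.

**Metric constraints.** Let $d<D$ be a nonnegative upper bound on the finite interval bounds in $\psi$. Every interval in $\psi$ contains all or none of $(d,\infty)$. If $I_k-I_i$ meets $(d,\infty)$, we may therefore add $(d,\infty)$ to it without changing $\mathrm{mc}$. On our observations, the resulting set is

$$\Delta(i,k)=\begin{cases}
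\{0\}&\text{if $i=k$ is a time point,}\\
[0,\infty)&\text{if $i=k$ is a gap,}\\
(0,\infty)&\text{if $k=i+1$, or $k=i+2$ and $i$ is a gap,}\\
(d,\infty)&\text{otherwise.}
\end{cases}$$

This table is invariant under time reversal, which gives the symmetry used above.

**An embedding.** Write $w=w_z$ and $v=v_x$, and let $g_\ell$ be the gap directly before $x_\ell$ in $w$. Let $(i_0,j_0)$ be the left discrepancy of $\chi$. Since $x_\ell$ does not occur in $B_\ell$, the word $x_0\cdots x_{h-1}$ is not a subsequence of $B_0\cdots B_{h-1}$. Hence $i_0$ precedes $x_{h-1}$.

We embed the letters of $w$ that precede $x_{N-1}$ into $v$, preserving letters and order.

* The letters before $i_0$ go to positions before $j_0$. If $i_0$ is a time point, it goes to $j_0$.
* The remaining letters before $x_h$ go to the first third of $B_h$.
* For $\ell>h$, the letters from $x_{\ell-1}$ up to but excluding $x_\ell$ go to the first third of $B_\ell$.

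Define a map $\pi$ from the positions of $v$ to those of $w$. It sends the image of an embedded time point back to that time point. It sends any other position $j$ to the gap directly after the last letter embedded before $j$, or to the first gap if there is no such letter.

The map $\pi$ is monotone, has the range $[0,g_{N-1}]$, and sends gaps to gaps. Each time point in its range has exactly one preimage, which carries the same letter. We have $\pi(j_0)=i_0$. For $\ell\ge h$, all periods in the middle third of $B_\ell$ are sent to $g_\ell$. Since $\pi$ does not increase distances, the table gives $\Delta(j,k)\subseteq\Delta(\pi(j),\pi(k))$ for $j\le k$. Consequently,

$$\text{if }\mathrm{mc}_I(\pi(k),\pi(j))\text{ is Boolean in }w,\text{ then it equals }\mathrm{mc}_I(k,j)\text{ in }v. \tag{2}$$

Call $j$ a *witness* of a node if the node holds at $\pi(j)$ in $w$ and fails at $j$ in $v$. Thus $j_0$ is a witness of $\chi$.

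**Lemma 4.5.** *Let $j$ be a witness of $\theta$. There is a $j'$ that is either $\infty$ or a witness of a child of $\theta$, with the following property. If $j'>j+2$, then $\theta$ is a long until that is blocked on $[j+3,j')$ and reaches $\pi(m)$ for all positions $m<j'$.*

*Furthermore, a long until that holds at a position of $w$ reaches this position.*

*Proof.* We start with the last statement. For polarity $\mathsf t$ it is immediate. For polarity $\mathsf f$, the node $\alpha\,\mathsf U_I\,\beta$ holds at $i$ iff

$$\text{for all }k\ge i:\quad \mathrm{mc}_I(k,i)=\mathsf f,\ \text{ or $\beta$ holds at $k$, or $\alpha$ holds at a time point in }[i,k). \tag{3}$$

Take for $k$ the last gap. If $I$ is unbounded, the first alternative is impossible, so the node reaches $i$.

For the main statement, let $i=\pi(j)$. Atomic formulas have no witnesses. If $\theta$ is a Boolean connective, then $j$ is a witness of a child.

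*Next and previous.* No two time points are adjacent, so $\mathsf X_I\alpha$ is never $\mathsf t$. For $I=\{0\}$ it is always $\mathsf f$. A witness therefore requires polarity $\mathsf f$ and $I\ne\{0\}$. Let $S(m)$ be $\{m,m+1\}$ for a gap $m$ and $\{m+1,m+2\}$ for a time point $m$, restricted to existing positions. The node holds at $m$ iff, for every $k\in S(m)$, either $\mathrm{mc}_I(k,m)=\mathsf f$ or $\alpha$ holds at $k$. We have $\pi(S(j))\subseteq S(i)$. By (2), some $j'\in S(j)$ is a witness of $\alpha$. The mirrored argument for $\mathsf Y_I\alpha$ gives $j'\le j$.

*Until with polarity $\mathsf t$.* There is a time point $k\ge i$ of $w$ such that $\mathrm{mc}_I(k,i)=\mathsf t$, $\beta$ holds at $k$, and $\alpha$ holds on $[i,k)$. Let $k'\ge j$ be the preimage of $k$, or $\infty$ if $k$ is outside the range of $\pi$. Let $j'$ be the first position in $[j,k')$ at which $\alpha$ fails, or $k'$ if there is none. In the first case, $j'$ is a witness of $\alpha$. In the second case, if $k'$ is finite, then $\beta$ fails at $k'$, by (2) and because $\theta$ fails at $j$. So $k'$ is a witness of $\beta$.

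If $I$ is bounded, then $k=i$ and $j'=j$. Suppose that $I$ is unbounded. Since $\alpha$ holds on $[j,j')$ and $\theta$ fails at $j$, the target $\beta$ fails at all time points in $[j+3,j')$. Moreover, $\pi(m)\le k$ for all $m<j'$, so $\theta$ reaches $\pi(m)$.

*Until with polarity $\mathsf f$.* By (3), there is a position $k\ge j$ of $v$ such that $\mathrm{mc}_I(k,j)\ne\mathsf f$, $\beta$ fails at $k$, and $\alpha$ fails at all time points in $[j,k)$. If $\alpha$ holds at a time point of $w$ in $[i,\pi(k))$, let $j'\in[j,k)$ be its preimage. This is a witness of $\alpha$. Otherwise, $\beta$ holds at $\pi(k)$ by (2) and (3), and $j':=k$ is a witness of $\beta$.

Suppose that $j'>j+2$. Then $k\ge j+3$, so $I$ is unbounded. The choice of $k$ shows that $\theta$ is blocked on $[j+3,j')$. In the first case, the target holds at the time point $\pi(j')$. In the second case, $\theta$ reaches $i$, and its target holds at no time point in $[i,\pi(j'))$. In both cases $\theta$ reaches $\pi(j')$, and hence every earlier position.

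*Since.* The mirrored choices of $j'$ give a witness $j'\le j$ of a child. The value $\infty$ is not needed, because all positions up to $i$ lie in the range of $\pi$. ∎

*Proof of Lemma 4.4.* Apply Lemma 4.5 repeatedly, starting from $\chi$ and $j_0$. We obtain a path $\chi=\chi_0,\dots,\chi_T$ with witnesses $j_0,\dots,j_T$, where $T<s$ and $j_{T+1}=\infty$.

Let $\ell\ge h$. Since $M>3s$, some period $J$ in the middle third of $B_\ell$ contains none of the positions $j_t$, $j_t+1$, $j_t+2$ for $t\le T$. The position $j_0$ precedes $J$. Let $t$ be the last index such that $j_t$ precedes $J$, and put $\theta_\ell:=\chi_t$. Then $J\subseteq[j_t+3,j_{t+1})$. By Lemma 4.5, $\theta_\ell$ is a long until that is blocked on $J$ and reaches $g_\ell$. For $u>t$, the node $\chi_u$ holds at $\pi(j_u)\ge g_\ell$. If it is a long until, it therefore reaches $g_\ell$. ∎

## 5 A Matching Upper Bound

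**Theorem 5.1.** *For an LTL formula $\varphi$ of length $n$, one can construct in time $2^{O(n)}$ an equivalent detector of shared size $2^{O(n)}$. Its only intervals are $[0,\infty)$ and $(0,\infty)$.*

The detector adds to $\varphi$ a redundant condition on the run of its tableau automaton. This condition evaluates to $\mathsf f$ when the observation excludes all suitable runs. We first describe the tableau, then construct the detector, and finally prove the lemma on which the construction rests.

### 5.1 Cascades

A *cascade* of height $m$ has the states $\{0,1\}^m$. Each level $i\le m$ is a *future* or a *past* level. It has formulas $\kappa_i(q,q')$ and $\sigma_i(q,q')$ that depend only on the first $i-1$ bits of the states $q$ and $q'$. The formula $T(q,q')$ is the Boolean combination that says, for every level $i$:

* if $\kappa_i$ is true, then $q$ and $q'$ agree on bit $i$;
* otherwise, $\sigma_i$ equals bit $i$ of $q$ for a future level, and bit $i$ of $q'$ for a past level.

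A *run* is a state sequence such that $T(q_t,q_{t+1})$ is true at position $t$. Thus $q_t$ is the state before position $t$.

The standard tableau of $\varphi$ [14] is a cascade. It has one level for each of the $k\le n$ temporal subformulas, with inner subformulas first. For each subformula $\theta$, we define a propositional formula $\theta[q,q']$. This operation preserves atoms and Boolean connectives. For temporal $\theta$, the following table defines it together with the level of $\theta$.

| $\theta$ | level | $\theta[q,q']$ | $\kappa$ | $\sigma$ |
|---|---|---|---|---|
| $\mathsf X\alpha$ | future | $q'(\theta)$ | $\mathsf f$ | $\alpha[q,q']$ |
| $\alpha\,\mathsf U\,\beta$ | future | $q(\theta)$ | $(\alpha\wedge\neg\beta)[q,q']$ | $\beta[q,q']$ |
| $\mathsf Y\alpha$ | past | $q(\theta)$ | $\mathsf f$ | $\alpha[q,q']$ |
| $\alpha\,\mathsf S\,\beta$ | past | $q'(\theta)$ | $(\alpha\wedge\neg\beta)[q,q']$ | $\beta[q,q']$ |

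A state is *initial* if its past bits are 0. An infinite run is *accepting* if no until level eventually has its bit equal to 1 and its $\kappa$ true forever. By induction on the levels, every infinite letter sequence has exactly one accepting run from an initial state. On this *true run*, $\theta[q_t,q_{t+1}]$ has the truth value of $\theta$ at position $t$.

We need a weak until along the runs of a cascade. Let $\alpha=(\alpha_q)$ and $\beta=(\beta_q)$ be families of formulas indexed by states. A finite or infinite run $q_x,q_{x+1},\dots$ on a timed word is *successful* if $\alpha_{q_t}$ is true at every nonfinal index $t$, and $\beta_{q_t}$ is true at the final index $t$ if there is one.

A *stretch* $[x,y]$ of an observation is an interval of positions without gaps such that all $\kappa_i$ and $\sigma_i$ have Boolean values on $[x,y)$. We define by backward induction when a state $q$ is *dead* at $t\in[x,y]$. This is the case if $[\beta_q]_t=\mathsf f$ and, in addition,

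* $[\alpha_q]_t=\mathsf f$, or
* $t<y$ and every $q'$ with $[T(q,q')]_t=\mathsf t$ is dead at $t+1$.

**Lemma 5.2.** *For a cascade of height $m$ and families $\alpha$ and $\beta$, there is a family $W[\alpha,\beta]$ with the following properties. It is built from the given formulas with $O(5^m)$ further nonmetric connectives, using sharing.*

(W1) *If a timed word has a successful run from $q$ at position $x$, then $W_q$ is true at $x$.*

(W2) *If $q$ is dead at the first position $x$ of a stretch, then $[W_q]_x=\mathsf f$.*

We prove the lemma in Section 5.3. Its mirror image gives an operator $\overline W$ for finite runs that are followed backward.

### 5.2 The Detector

*Proof of Theorem 5.1.* Write $q\to q'$ if $T(q,q')$ is satisfiable. Let $Q^+$ be the set of states with an accepting run on some letter sequence. Let $Q^-$ be the set of states reachable from an initial state. These sets and the reflexive-transitive closure $\to^*$ are computable in time $2^{O(n)}$.

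*Construction.* Let $E^0_q$ be $\mathsf t$ if $q\in Q^+$ and $\mathsf f$ otherwise. Define

$$\alpha^i_q:=\bigvee_{q'}\big(T(q,q')\wedge E^i_{q'}\big),\qquad R^i:=W[\alpha^i,\mathsf f],\qquad E^{i+1}_q:=E^i_q\wedge\mathsf G_{(0,\infty)}\bigvee_{q\to^*q'}R^i_{q'} .$$

For the past, let $\bar E^0_q$ be $\mathsf t$ if $q$ is initial, $\mathsf Y\mathsf t$ for the other states in $Q^-$, and $\mathsf f$ otherwise. Define

$$\bar\alpha^i_q:=\bigvee_{q'}\big(T(q',q)\wedge\bar E^i_{q'}\big),\qquad \bar R^i:=\overline W[\bar\alpha^i,\ \bar\alpha^i\wedge\neg\mathsf Y\mathsf t],\qquad \bar E^{i+1}_q:=\bar E^i_q\wedge\mathsf H_{(0,\infty)}\bigvee_{q'\to^*q}\bar R^i_{q'} .$$

With $K=2^k$, the detector is

$$\psi:=\varphi\wedge\bigvee_{q,q'}\Big(T(q,q')\wedge\varphi[q,q']\wedge\bar E^K_q\wedge\neg\mathsf Y\neg\bar R^K_q\wedge E^K_{q'}\wedge\mathsf XR^K_{q'}\Big).$$

It uses $O(2^k)$ applications of Lemma 5.2, which gives the bounds on size and time.

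*Equivalence.* Let $q_0q_1\cdots$ be the true run on a timed word. By (W1) and induction on $i$, the formulas $E^i_{q_{t+1}}$, $R^i_{q_t}$, $\bar E^i_{q_t}$, and $\bar R^i_{q_{t+1}}$ are true at every position $t$. For $\bar R^i$, the backward run ends successfully at position 0. If $\varphi$ is true at $t$, so is the disjunct for $(q_t,q_{t+1})$. Hence $\psi$ is equivalent to $\varphi$.

*Detection.* Fix a fully labeled observation. Let $Z_j$ be the set of states with an accepting run on some filling of the positions $\ge j$. For gaps $g<g'$ we have $Z_g\subseteq Z_{g'}$, because any finite sequence can be placed in $g'$. The set of the last gap is $Q^+$. The *rank* of a gap $g$ is $|Q^+\setminus Z_g|$, which is at most $K$. We prove the following statements by induction on $i$.

(a) If the gap $g$ has rank at most $i$ and $q\notin Z_g$, then $E^i_q$ is $\mathsf f$ at all time points before $g$.

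(b) If the first gap $g$ after the time point $t$ has rank at most $i$ and $q\notin Z_t$, then $R^i_q$ is $\mathsf f$ at $t$.

Statement (a) implies (b). Indeed, all successors at $g-1$ of a state outside $Z_{g-1}$ lie outside $Z_g$. By (a), the formula $\alpha^i$ for that state is $\mathsf f$ at $g-1$. By backward induction on the stretch $[t,g-1]$, every state outside $Z_u$ is dead at $u$. Now (W2) applies.

Statement (a) is clear for $i=0$. For $i+1$, only gaps $g$ of rank exactly $i+1$ need an argument. Let $g'\ge g$ be the last gap with $Z_{g'}=Z_g$. It is not the final gap, and the next gap has rank at most $i$. If $q\notin Z_{g'}$ and $q\to^*q'$, then $q'\notin Z_{g'+1}$. By (b), the disjunction in $E^{i+1}_q$ is $\mathsf f$ at the time point $g'+1$. This proves (a).

For the past, let $\bar Z_j$ be the set of states reached from an initial state on some filling of the positions $\le j$. In particular, $\bar Z_{-1}$ is the set of initial states. The rank of a gap $g$ is now $|Q^-\setminus\bar Z_g|$. The mirror images of (a) and (b) hold by the same induction, given three remarks.

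* The family $\bar\alpha^i\wedge\neg\mathsf Y\mathsf t$ is $\mathsf f$ wherever $\bar\alpha^i$ is, and at every time point that directly follows a time point. So it does not obstruct deadness.
* If position 0 is a time point, then $\bar E^i_q$ is $\mathsf f$ there for every noninitial $q$. So the mirrored conclusion of (b) holds for every $i$ at time points that are preceded by no gap.
* A gap at position 0 has rank 0. So every gap of positive rank is preceded by a time point.

Finally, let $x$ be a violation of $\varphi$. The formula $T(q,q')\wedge\varphi[q,q']$ has a Boolean value at $x$. Suppose that this value is $\mathsf t$. Then $q\notin\bar Z_{x-1}$ or $q'\notin Z_{x+1}$, since otherwise the runs combine to the true run of a completion that satisfies $\varphi$ at $x$.

If $q'\notin Z_{x+1}$, then $E^K_{q'}$ or $\mathsf XR^K_{q'}$ is $\mathsf f$ at $x$, depending on whether $x+1$ is a gap or a time point. If $q\notin\bar Z_{x-1}$, then $\neg\mathsf Y\neg\bar R^K_q$ is $\mathsf f$ at $x$ when $x-1$ is a time point, and $\bar E^K_q$ is $\mathsf f$ at $x$ otherwise. Thus every disjunct is $\mathsf f$, and $\psi$ reports $x$. ∎

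**Remark 5.3.** Apply Theorem 5.1 to $\varphi$ and to $\neg\varphi$, and run an observationally sound and complete monitor on each detector. On fully labeled observations, the pair is sound and complete for $\varphi$ in the stronger sense of [3, Section 3.4]. ◁

### 5.3 Eliminating Levels

*Proof of Lemma 5.2.* We use induction on $m$. For $m=0$, the formula $W:=\neg\big(\neg\beta\ \mathsf U\ (\neg\alpha\wedge\neg\beta)\big)$ satisfies (W1) and (W2).

Let $m>0$ and write states as $br$, where $b$ is the first bit. The formulas $\kappa$ and $\sigma$ of the first level do not depend on the states. A *reset* is a position where $\kappa$ is false. Below we choose a formula $\gamma$ that computes the first bit from the resets. We write $\gamma^1$ for $\gamma$ and $\gamma^0$ for $\neg\gamma$.

We derive three cascades of height $m-1$. Two of them fix the first bit of both states to $b\in\{0,1\}$. The third replaces these two bits by $\gamma$ and $\mathsf X\gamma$. That is, its formulas are

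$$\bigvee_{b,b'}\big(\gamma^b\wedge\mathsf X\gamma^{b'}\wedge\kappa_i(br,b'r')\big),$$

and likewise for $\sigma_i$. Let $W^b$ and $W^\gamma$ be the operators that the induction hypothesis provides for these cascades.

Connectives act on families pointwise. For a family $F$, define

$$(F_b)_r:=F_{br},\qquad (F_\gamma)_r:=\bigvee_b(\gamma^b\wedge F_{br}),\qquad (\mathcal NF)_q:=\bigvee_{q'}\big(T(q,q')\wedge\mathsf XF_{q'}\big).$$

*Case I: the first level is a future level.* Put $\gamma:=\kappa\,\mathsf U\,(\neg\kappa\wedge\sigma)$ and

$$\begin{aligned}
A_{br}&:=W^b_r[\alpha_b\wedge\kappa,\ \beta_b],\\
B_{br}&:=W^b_r[\alpha_b\wedge\kappa,\ \beta_b\vee(\alpha_b\wedge\neg\kappa)],\\
W_{br}&:=A_{br}\vee\big(B_{br}\wedge\gamma^b\wedge W^\gamma_r[(\alpha\wedge\mathcal NB)_\gamma,\ (\alpha\wedge\mathcal NA)_\gamma]\big).
\end{aligned}$$

Intuitively, $A$ says that the run succeeds without passing a reset, and $B$ says that it survives until the next reset.

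For (W1), consider a successful run. Its suffixes are successful, so $B_{q_t}$ is true at each of its indexes $t$. If no nonfinal index is a reset, then $A_{q_x}$ is true at $x$. Otherwise, let $z$ be the last nonfinal index that is a reset, or $\infty$ if there are infinitely many. Up to $z$, the first bit equals $\gamma$. The remaining bits thus form a run of the third cascade, along which $\alpha\wedge\mathcal NB$ is true. If $z$ is finite, then $\alpha\wedge\mathcal NA$ is true at $z$. Hence the second disjunct is true at $x$.

For (W2), fix a stretch $[x,y]$ and let $br$ be dead at $t$. Where $\kappa$ is true, each transition of the cascade with fixed bit $b$ is also a transition of the original cascade. Where $\kappa$ is false, so is $\alpha_b\wedge\kappa$. By backward induction, $r$ is dead at $t$ for the families in $A$. The same holds for the families in $B$ if $[t,y)$ has no reset. The reason is that the additional disjunct is then false before $y$ because of $\neg\kappa$, and at $y$ because of $\alpha$. We obtain

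$$[A_{br}]_t=\mathsf f,\qquad\text{and}\qquad [B_{br}]_t=\mathsf f\ \text{ if $[t,y)$ has no reset.} \tag{4}$$

This settles the case where $[x,y)$ has no reset. Otherwise, let $z$ be its last reset. On $[x,z]$, the value $[\gamma]_t$ is Boolean, namely the value of $\sigma$ at the first reset $\ge t$. These values satisfy the first level's constraint on $[x,z)$, and $[x,z]$ is a stretch for the third cascade.

We claim that if the state with first bit $[\gamma]_t$ and remaining bits $r$ is dead at $t\le z$, then $r$ is dead at $t$ for the families given to $W^\gamma$. If the state's $\alpha$ is $\mathsf f$ at $t$, both families are $\mathsf f$ there. Otherwise, all its successors are dead at $t+1$, so $\mathcal NA$ is $\mathsf f$ at $t$ by (4). If $t=z$, then $\mathcal NB$ is also $\mathsf f$ by (4). If $t<z$, each successor of $r$, prefixed with $[\gamma]_{t+1}$, is a successor in the original cascade, and backward induction applies. This proves the claim.

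So if $br$ is dead at $x$, then $\gamma^b$ or $W^\gamma_r[\dots]$ is $\mathsf f$ at $x$. Together with (4), this gives (W2).

*Case II: the first level is a past level.* Put $\gamma:=\mathsf Y\big(\kappa\,\mathsf S\,(\neg\kappa\wedge\sigma)\big)$ and

$$C_{br}:=W^\gamma_r[\alpha_\gamma,\beta_\gamma],\qquad W_{br}:=W^b_r\big[\alpha_b\wedge\kappa,\ \big(\beta\vee(\alpha\wedge\neg\kappa\wedge\mathcal NC)\big)_b\big].$$

For (W1), a successful run without a nonfinal reset keeps its first bit, and the induction hypothesis applies directly. Otherwise, let $z$ be its first reset. The first bit is constant up to $z$ and equals $\gamma$ afterwards. Hence $C_{q_{z+1}}$ is true at $z+1$, and the run up to $z$ is successful for the families given to $W^b$.

For (W2), if $[x,y)$ has no reset, we argue as for $B$. Otherwise, let $z$ be its first reset. Then $\gamma$ has Boolean values on $[z+1,y]$, and they satisfy the first level's constraint. By backward induction, if the state with first bit $[\gamma]_t$ and remaining bits $r$ is dead at $t>z$, then $r$ is dead at $t$ for $\alpha_\gamma$ and $\beta_\gamma$.

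Every successor at $z$ has the first bit $[\sigma]_z=[\gamma]_{z+1}$. So if $br$ is dead at $z$, then $\alpha_{br}$ or $(\mathcal NC)_{br}$ is $\mathsf f$ there. Both families given to $W^b$ are then $\mathsf f$ for $r$ at $z$. Backward induction over $[x,z)$, where $\kappa$ is true, completes the proof of (W2).

Each case makes at most five recursive calls and adds $O(m4^m)$ connectives. The total is $O(5^m)$. ∎

## 6 Related Work

We discuss work on the precision of three-valued evaluation, work on monitoring, and the origins of our proof techniques.

**Precision of three-valued evaluation.** Bruns and Godefroid [6] distinguish compositional evaluation from evaluation over all completions. Godefroid and Huth [7] study *semantic minimization*, the rewriting of a temporal formula so that the two agree. Detectors are a one-sided version of this idea. Their work concerns abstractions of transition systems rather than words with gaps of unknown length.

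In propositional logic, such formulas are called hazard-free. They always exist [8], and removing hazards can cost an exponential [9]. It cannot cost more: Ikenmeyer, Komarath, and Saurabh [10] show that size $2\cdot3^n-1$ suffices for every function of $n$ variables. Theorem 3.3 shows that temporal connectives over gaps cost a second exponential. We know of no earlier doubly exponential lower bound of this kind for a linear-time logic.

**Monitoring.** For ordered streams, Kupferman and Vardi [13] distinguish bad prefixes from informative ones, in analogy to implied and reported violations. Automata that recognize all bad prefixes can require doubly exponential size [13, 4]. Such bounds do not give our result, because formulas can be exponentially smaller than nondeterministic automata. Moreover, our specifications need no rewriting at all on ordered streams. Amarilli, Labbe, and Paperman [2] study the memory needed for out-of-order membership in a fixed regular language. There, the word's length is known and an answer is required only at the end.

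**Proof techniques.** Following a discrepancy down a syntax tree is the idea behind the games of Karchmer and Wigderson [11] and of Adler and Immerman [1]. The cost of enumerating the possible orders of events also underlies the succinctness results for CTL⁺ [16, 1]. Kuperberg [12] plays a left alignment of two words against a right alignment to prove inexpressibility in positive first-order logic. Our left and right discrepancies are a quantitative relative of this idea. The count of four-cycles in a dense bipartite graph is standard.

Eliminating the levels of a cascade one at a time follows Maler and Pnueli [15] and Boker, Lehtinen, and Sickert [5], who treat deterministic cascades. Lemma 5.2 handles levels in both time directions and also controls the three-valued behavior of the resulting formula.

## 7 Conclusion

For LTL specifications and fully labeled observations, the worst-case cost of making three-valued monitoring report every violation is $2^{2^{\Theta(n)}}$ in formula length and $2^{\Theta(n)}$ in distinct subformulas. The lower bounds already hold for safety specifications that need no rewriting on ordered streams. One unreachable component suffices to cause them, and metric constraints do not help.

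Our upper bound uses one formula for violations and another for satisfactions. We have not determined whether a single formula of the same size can serve both purposes. The upper bound also does not cover real-time specifications, data values, or partially labeled time points.
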